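\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\fid}{\operatorname{fid}}
\newcommand{\bel}{\operatorname{bel}}
\newcommand{\pl}{\operatorname{pl}}
\newcommand{\cc}{\operatorname{cc}}
\newcommand{\lcc}{\underline{\operatorname{cc}}}
\newcommand{\ucc}{\overline{\operatorname{cc}}}
\newcommand{\calU}{\mathcal U}
\newcommand{\calX}{\mathcal X}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\Large Inferential Models and Fiducial Confidence Curves\\ Without Ancillarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
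Cui and Hannig showed that an inferential model is a confidence curve based on a fiducial distribution when the fiducial construction needs no conditioning, or conditions on an ancillary statistic. They left non-ancillary conditioning open. We treat this case. In regular models with $n$ independent and identically distributed observations, fiducial probability asymptotically calibrates every nested predictive random set, uniformly over all such sets, once the principle sets are enlarged by a Euclidean radius $\delta_n$ with $\sqrt n\,\delta_n\to\infty$. This radius is sharp whenever the scores, viewed as functions of the auxiliary variable, span a space that moves with the parameter. If in addition the parameter is scalar, then without enlargement the worst coverage tends to zero at every level.
\end{abstract}

\noindent{\bf keywords}
Ancillary statistic, Confidence curve, Fiducial inference, Inferential model, Predictive random set

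\section{Introduction}

Inferential models (IMs) \citep{ML2013} obtain beliefs about a parameter by predicting an unobserved auxiliary variable with a random set. Generalized fiducial inference \citep{Hannig2009,Hannig2016} starts from the same association between data, parameter and auxiliary variable. It draws a fresh copy of the auxiliary variable, conditioned on the event that the association can be solved for the parameter. A confidence curve (CC) \citep{Birnbaum1961,SH2016} is a function of data and parameter whose level sets are confidence sets of all levels.

\citet{CH2022} connected the three notions. Their Theorem~3.1 places fiducial probability between IM belief and plausibility. Their Theorem~4.2 says that the coverage of each \emph{principle assertion} of an IM is its fiducial probability, so that labeling these assertions by fiducial probability gives an exact CC. Both statements assume that the conditioning event has probability one. The authors note that conditioning on an ancillary statistic is also allowed, and leave the other cases for further study. Those cases are common: with $n$ real observations and $d<n$ parameters the conditioning events are $d$-dimensional surfaces, and outside group models these surfaces typically cross one another.

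The closest related results that we know also rely on ancillarity. \citet{DS1982} study fiducial inference in functional models, including those whose conditioning events form a partition. \citet{Martin2023} proves that in group models the fiducial distribution is a maximal probability dominated by the likelihood-based IM. \citet{Raner2026} identifies the fiducial distribution as an inner probability common to all exact data-independent predictive contours, assuming that after dimension reduction every auxiliary value is compatible with the data.

In this paper we remove the assumption and determine the price of doing so. The price is a small enlargement of the predictive sets. In regular i.i.d.\ models, the conclusions of Cui and Hannig hold asymptotically, for all nested random sets at once, if the radius of enlargement is of larger order than $n^{-1/2}$ (Theorem~\ref{thm:regular}). No smoothness or convexity is required of the random sets. No radius of order $n^{-1/2}$ suffices when the association is curved in the sense of Definition~\ref{def:curved} (Theorem~\ref{thm:sharp}). For real observations, an association that is nowhere curved is a local group action.

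Several ideas come from earlier work. Approximately ancillary contours generated by varying the parameter in a data generating equation are due to \citet{FFS2010}, and conditioning that depends on the parameter value appears in the local conditional IMs of \citet{ML2015}. Conditioning on a randomly perturbed statistic follows \citet{BJ2022}. Predictive sets are enlarged, for a different purpose, by \citet{EL2012}, and \citet{Kleijn2021} enlarges credible sets in the parameter space to obtain confidence sets.

Section~\ref{s:review} fixes notation and gives an example in which fiducial calibration fails completely. Section~\ref{s:finite} proves a finite-sample inequality that extends the two theorems of Cui and Hannig. Section~\ref{s:regular} shows that its error term vanishes in regular models, and Section~\ref{s:sharp} shows that the radius is optimal. Section~\ref{s:discussion} discusses what the results do and do not cover.

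\section{Inferential models and fiducial conditioning revisited}\label{s:review}

We describe the three steps of an IM in the form used below.

{\em Association-step:} Data, parameter and auxiliary variable satisfy $a(Y,\theta,U)=0$. Here $U$ has a known distribution on a Borel subset of a complete separable metric space. We assume that the equation has a unique solution $u_{y,\theta}$ in $u$, jointly measurable in $(y,\theta)$. Uniqueness is also implicit in the exact coverage identity of \citet[Theorem~4.2]{CH2022}. Throughout, $U^\star$ denotes an independent copy of $U$.

{\em Predict-step:} A nested random set orders the auxiliary values. We record the order by a real Borel function $T$, called the \emph{ranking}, and call $S_r=\{u:T(u)\le r\}$ the \emph{principle sets}. A random set $\mathcal S$ with $\gamma(u)=P(u\in\mathcal S)$ gives $T=-\gamma$. Conversely, every $T$ gives the random set $\mathcal S=S_{T(U^\star)}$, which satisfies the validity condition $P(\gamma(U^\star)\le\alpha)\le\alpha$.

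{\em Combine-step:} The \emph{principle assertions} are $A_{r,y}=\{\theta:u_{y,\theta}\in S_r\}$.

Let $\mathcal M_y=\{u_{y,\theta}:\theta\in\Theta\}$. The generalized fiducial distribution $\fid_y$ is the law of a solution $\theta^\star$ of $a(y,\theta^\star,U^\star)=0$, given $U^\star\in\mathcal M_y$. When this event is null, the conditioning is defined by a limit \citep{Hannig2016}. We write
\[
 U^\dagger=u_{y,\theta^\star},\qquad \nu_y=\text{the law of }U^\dagger,
\]
so that $\fid_y(A_{r,y})=\nu_y(S_r)$. The curve proposed by Cui and Hannig is
\begin{equation}\label{eq:cc}
 \cc'_y(\theta)=\inf\{\fid_y(A_{r,y}):\theta\in A_{r,y}\}=\nu_y\{T\le T(u_{y,\theta})\}.
\end{equation}
If $P(U^\star\in\mathcal M_y)=1$ for all $y$, then $\nu_y$ is the law of $U$. In the absence of ties $\cc'_Y(\theta)$ is then uniform under $P_\theta$, that is, $\cc'$ is an exact CC. Without this assumption the conclusion can fail as badly as possible.

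\begin{example}\label{ex:normal}
Let $Y_i=\theta+\sqrt\theta\,U_i$, $i=1,\dots,n$, where $n\ge2$, $\theta>0$ and the $U_i$ are independent $N(0,1)$. Write $\bar u$ and $s(u)$ for the sample mean and standard deviation. Fix $\theta_0$ and take the ranking $T(u)=(\bar u+2\sqrt{\theta_0})/s(u)$, a multiple of a noncentral $t$ variable. Then
\[
 T(u_{y,\theta})=\frac{\bar y+\theta_0-(\sqrt\theta-\sqrt{\theta_0})^2}{s(y)}.
\]
For every $y$ with $s(y)>0$ this has its unique maximum at $\theta_0$, so $\cc'_y(\theta_0)=1$. A principle assertion of fiducial probability $0.95$ never contains $\theta_0$, whatever the sample size.
\end{example}

\section{Generalized fiducial distribution and enlarged principle sets}\label{s:finite}

For $\delta>0$ let $N_\delta(u)$ be the open ball of radius $\delta$ about $u$, and let $N_0(u)=\{u\}$. Put
\[
 T^-_\delta(u)=\inf_{N_\delta(u)}T,\qquad T^+_\delta(u)=\sup_{N_\delta(u)}T.
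\]
For $\delta>0$ these functions are semicontinuous, hence Borel. Passing from $T$ to $T_\delta^-$ enlarges the principle sets by $\delta$, and passing to $T_\delta^+$ shrinks them. Define
\[
 \lcc^\delta_y(\theta)=\nu_y\{T<T^-_\delta(u_{y,\theta})\},\qquad
 \ucc^\delta_y(\theta)=\nu_y\{T\le T^+_\delta(u_{y,\theta})\}.
\]
Thus $\lcc^\delta\le\cc'\le\ucc^\delta$. The lower curve labels an enlarged principle set by the fiducial probability of the original one. Its plausibility and belief functions are
\[
 \pl^\delta_y(A)=\sup_{\theta\in A}\{1-\lcc_y^\delta(\theta)\},\qquad \bel^\delta_y(A)=1-\pl^\delta_y(A^\complement),
\]
with $\sup\emptyset=0$. All of these are determined by the data, $T$ and $\delta$.

The next quantity, a relative of the Prokhorov distance, measures how far $\nu_Y$ is from a true conditional distribution of $U$.

\begin{definition}\label{def:defect}
Fix $\theta$, and let $Y\sim P_\theta$ and $U=u_{Y,\theta}$. Consider joint constructions of $(Y,\eta,U^\dagger,\tilde U)$, with $\eta$ in a standard Borel space, such that given $(Y,\eta)$ the variable $U^\dagger$ has law $\nu_Y$ and the variable $\tilde U$ has law $P(U\in\cdot\mid\eta)$. The \emph{defect of ancillarity} $\Delta_\delta(\theta)$ is the infimum of $P\{\tilde U\notin N_\delta(U^\dagger)\}$ over these constructions.
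\end{definition}

The variable $\eta$ may be randomized and may depend on $\theta$. It is used only in proofs.

\begin{theorem}\label{thm:finite}
Let $\delta\ge0$ and $e=2\sqrt{\Delta_\delta(\theta)}$. For every ranking $T$ and every $\alpha\in(0,1)$,
\begin{equation}\label{eq:finite}
 P_\theta\{\lcc^\delta_Y(\theta)<\alpha\}\ge\alpha-e,\qquad
 P_\theta\{\ucc^\delta_Y(\theta)\le\alpha\}\le\alpha+e.
\end{equation}
Moreover, for every $y$ and every measurable $A$,
\begin{equation}\label{eq:sandwich}
 \bel^\delta_y(A)\le\fid_y(A)\le\pl^\delta_y(A),
\end{equation}
and if $\theta\notin A$ the event $\{\bel_Y^\delta(A)\ge1-\alpha\}$ has outer $P_\theta$-probability at most $\alpha+e$.
\end{theorem}

\begin{proof}
If $X$ has law $\mu$ on the extended real line, then $\mu[X,\infty]$ and $\mu[-\infty,X]$ are p-values: each is at most $\beta$ with probability at most $\beta$.

Take a construction as in Definition~\ref{def:defect} and set
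\begin{gather*}
 \epsilon=P\{\tilde U\notin N_\delta(U^\dagger)\mid Y,\eta\},\\
 \pi^-=P\{T_\delta^-(\tilde U)<T_\delta^-(U)\mid Y,\eta\},\qquad
 \pi^+=P\{T_\delta^+(\tilde U)\le T_\delta^+(U)\mid Y,\eta\}.
\end{gather*}
Given $\eta$, both $1-\pi^-$ and $\pi^+$ are p-values. When $\tilde U\in N_\delta(U^\dagger)$ we have $T^-_\delta(\tilde U)\le T(U^\dagger)\le T^+_\delta(\tilde U)$. Therefore
\[
 \lcc^\delta_Y(\theta)\le\pi^-+\epsilon,\qquad \ucc^\delta_Y(\theta)\ge\pi^+-\epsilon.
\]
For $x>0$, Markov's inequality gives
\[
 P_\theta\{\lcc^\delta_Y(\theta)\ge\alpha\}\le1-\alpha+x+E\epsilon/x,\qquad
 P_\theta\{\ucc^\delta_Y(\theta)\le\alpha\}\le\alpha+x+E\epsilon/x.
\]
Taking the infimum over $x$ and over constructions proves \eqref{eq:finite}.

Every $\theta'\in A$ satisfies $\nu_y\{T\ge T(u_{y,\theta'})\}\le1-\lcc_y^\delta(\theta')\le\pl_y^\delta(A)$. The left side, evaluated at $\theta'=\theta^\star$, is a p-value under $\fid_y$. Hence $\fid_y(A)\le\pl^\delta_y(A)$, and taking complements gives \eqref{eq:sandwich}. Finally, if $\theta\notin A$ then $\bel^\delta_Y(A)\le\lcc^\delta_Y(\theta)$, so the last claim follows from \eqref{eq:finite}.
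\end{proof}

If $P(U^\star\in\mathcal M_y)=1$ for all $y$, a constant $\eta$ and $\tilde U=U^\dagger$ give $\Delta_0=0$. In that case $\pl^0$ is the usual IM plausibility of the random set $S_{T(U^\star)}$. Then \eqref{eq:sandwich} is the bound of \citet[Theorem~3.1]{CH2022}, and in the absence of ties \eqref{eq:finite} is the exactness of $\cc'$ in their Theorem~4.2. If the conditioning is on an ancillary statistic, taking $\eta$ to be that statistic again gives $\Delta_0=0$. If $P(U^\star\in\mathcal M_y)>0$ for all $y$, a constant $\eta$ gives $\Delta_0(\theta)\le P_\theta(U^\star\notin\mathcal M_Y)$.

Theorem~\ref{thm:finite} is elementary. The substantial question is whether $\Delta_\delta$ can be small when $\mathcal M_y$ is a null set and there is no ancillary statistic to condition on. We turn to this next.

\section{Regular models and confidence curves}\label{s:regular}

Let $\calU,\calX\subset\R^k$ and $\Theta\subset\R^d$ be open. Consider the data generating equation
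\[
 Y_i=g_\theta(U_i),\qquad i=1,\dots,n,
\]
where the $U_i$ are independent with a smooth positive density $p$ on $\calU$. Each $g_\theta:\calU\to\calX$ is a bijection with inverse $h_\theta$, and both maps are smooth jointly in the parameter and the argument. They act on $n$-tuples coordinatewise, so $u_{y,\theta}=h_\theta(y)$. Distances in $\calU^n$ are Euclidean. With $f(x|\theta)$ the density of $Y_i$, write the score as a function of the auxiliary variable:
\[
 \chi(\theta,u)=\nabla_\theta\log f(x|\theta)\big|_{x=g_\theta(u)}.
\]
Fix the true value $\theta_0$. Put $\chi=\chi(\theta_0,\cdot)$ and $Z_n(u)=n^{-1/2}\sum_i\chi(u_i)$. We use the following conditions.
\begin{itemize}
\item[(A1)] The model is differentiable in quadratic mean at $\theta_0$, and $I=E\chi\chi^\top$ is nonsingular.
\item[(A2)] The total variation distance between the fiducial law of $\sqrt n(\theta^\star-\theta_0)$ and $N(I^{-1}Z_n(U),I^{-1})$ tends to zero in probability.
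\item[(A3)] For $(s,t)$ near $(\theta_0,\theta_0)$, the second derivatives of $(s,t)\mapsto h_{\theta_0}g_sh_tg_{\theta_0}(u)$ are bounded by a function $m(u)$ with $Em(U_1)^2<\infty$.
\end{itemize}
Condition (A2) is the Bernstein--von Mises property. Sufficient conditions for generalized fiducial distributions are given by \citet{SH2014} and \citet{BH2024}. It is the only property of $\fid_y$ that we use, so the results also apply to Bayesian posteriors that satisfy it.

After an affine change of parameter we may assume that $\theta_0=0$ and that $I$ is the identity, and we do so in the proofs. Let $\varphi_t=h_t\circ g_0$, so that $u_{Y,t}=\varphi_t(U)$. Define the vector fields
\[
 v_j(\theta,u)=\partial_{\theta_j}h_\theta(x)\big|_{x=g_\theta(u)},\qquad j=1,\dots,d.
\]
A \emph{test function} is a smooth function $\psi$ with compact support in $\calU$, and $v_j\psi$ stands for $v_j(\theta_0,\cdot)^\top\nabla\psi$. For small $t$ the functions $\psi\circ\varphi_t$ are supported in a common compact set. Their derivatives in $t$ are therefore bounded uniformly in $u$, which justifies all Taylor expansions below.

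\begin{lemma}\label{lem:first}
Assume {\rm(A1)}, with $\theta_0=0$ and $I$ the identity.
\begin{itemize}
\item[(a)] The densities $q_t$ of $\varphi_t(U_1)$ are differentiable in quadratic mean at $t=0$, with score $-\chi$. Every test function satisfies $Ev_j\psi=-E\psi\chi_j$.
\item[(b)] For each $\varepsilon>0$ there is $\kappa:\calU\to\R^d$, whose components are test functions plus constants, with $E\kappa=0$, $E\kappa\chi^\top=I$ and $E|\kappa-\chi|^2\le\varepsilon^2$. The statistic $K_n(u)=n^{-1/2}\sum_i\kappa(u_i)$ is Lipschitz with a constant free of $n$, and uniformly over bounded $t$,
\[
 K_n(\varphi_{t/\sqrt n}U)=K_n(U)-t+o_P(1).
\]
\item[(c)] For each fixed $t$, $Z_n(\varphi_{t/\sqrt n}U)=Z_n(U)-t+o_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The operators $O_tF=(F\circ\varphi_t)|\det D\varphi_t|^{1/2}$ are unitary on $L^2(\calU)$. As $t\to0$ we have $O_t^{-1}F\to F$ for test functions $F$, hence for all $F\in L^2$. After the substitution $x=g_0(u)$, condition (A1) reads $O_t\sqrt p=\sqrt p+\frac12t^\top\chi\sqrt p+o(|t|)$ in $L^2$. Applying $O_t^{-1}$ gives
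\[
 \sqrt{q_t}=O_t^{-1}\sqrt p=\sqrt p-\tfrac12t^\top\chi\sqrt p+o(|t|).
\]
Differentiating $E\psi(\varphi_tU_1)=\int\psi q_t$ at zero gives the second claim.

By the standard consequences of differentiability in quadratic mean \citep[Chapter~6 and Theorem~7.2]{vdV1998}, $E\chi=0$, and for fixed $t$,
\begin{equation}\label{eq:LAN}
 \Lambda_n(t,u):=\prod_{i=1}^n\frac{q_{t/\sqrt n}(u_i)}{p(u_i)}=\exp\{-t^\top Z_n(u)-|t|^2/2+o_P(1)\}
\end{equation}
when $u\sim p^{\otimes n}$. In particular $q_{t/\sqrt n}^{\otimes n}$ is contiguous to $p^{\otimes n}$.

(b) Approximate $\chi$ in $L^2(p)$ by test functions and center the approximation. Then multiply it by the inverse of its covariance with $\chi$, a matrix close to $I$. The Lipschitz bound follows from the Cauchy--Schwarz inequality. The expansion follows from Taylor's theorem, the law of large numbers and $Ev_j\kappa_l=-E\kappa_l\chi_j$.

(c) The function $\chi-\kappa$ is uncorrelated with $\chi$. By Le Cam's third lemma, $Z_n-K_n$ has the same limit law under $q_{t/\sqrt n}^{\otimes n}$ as under $p^{\otimes n}$. This limit is centered with second moment at most $\varepsilon^2$. Combine this with (b) and let $\varepsilon\to0$.
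\end{proof}

\begin{theorem}\label{thm:regular}
Assume {\rm(A1)--(A3)} and let $\sqrt n\,\delta_n\to\infty$. Then $\Delta_{\delta_n}(\theta_0)\to0$. Consequently there are numbers $e_n\to0$ such that, for every $n$, every ranking $T$ on $\calU^n$ and every $\alpha\in(0,1)$,
\[
 P_{\theta_0}\{\lcc^{\delta_n}_Y(\theta_0)<\alpha\}\ge\alpha-e_n,\qquad
 P_{\theta_0}\{\ucc^{\delta_n}_Y(\theta_0)\le\alpha\}\le\alpha+e_n.
\]
The belief function $\bel^{\delta_n}$ satisfies \eqref{eq:sandwich} and is valid at $\theta_0$ up to the same error $e_n$.
\end{theorem}

\begin{proof}
Fix $L>0$. Let $\tau$ be uniform on the ball $B_L\subset\R^d$ of radius $L$ about zero, independent of $U$. For large $n$ put
\[
 \eta=\varphi_{\tau/\sqrt n}(U).
\]
Given $\eta$, the variable $\tau$ has a density $\pi_n(\cdot|\eta)$ proportional to $\Lambda_n(\cdot,\eta)$ on $B_L$. Since $U=\varphi_{\tau/\sqrt n}^{-1}(\eta)$, a draw $\tilde\tau$ from this density produces a draw $\tilde U=\varphi_{\tilde\tau/\sqrt n}^{-1}(\eta)$ from the exact conditional law of $U$ given $\eta$.

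We first approximate $\pi_n$. Let $\Lambda'_n(t,u)=\exp\{-t^\top Z_n(u)-|t|^2/2\}$, and let $u\sim p^{\otimes n}$. For fixed $t$ the variables $\Lambda_n(t,u)$ have mean one and converge in law to a variable with mean one, so they are uniformly integrable. By \eqref{eq:LAN}, for each constant $C$,
\[
 E\big[\,|\Lambda_n(t,u)-\Lambda'_n(t,u)|\,1\{|Z_n(u)|\le C\}\big]\to0.
\]
This expectation is at most $1+e^{LC}$ for $t\in B_L$. Dominated convergence and tightness of $Z_n$ show that $\int_{B_L}|\Lambda_n-\Lambda_n'|\,dt\to0$ in probability. Also $\int_{B_L}\Lambda_n'\,dt$ is bounded away from zero in probability. Hence $\pi_n(\cdot|u)$ is within $o_P(1)$, in total variation, of $N(-Z_n(u),I)$ conditioned on $B_L$. By contiguity for each value of $\tau$, and dominated convergence, this remains true for $u=\eta$.

Lemma~\ref{lem:first}(c), integrated over $\tau$, gives $-Z_n(\eta)=\tau-Z_n(U)+o_P(1)$. So, given $(U,\tau)$, the total variation distance between the law of $\tau-\tilde\tau$ and $N(Z_n(U),I)$ is at most
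\[
 N(\tau-Z_n(U),I)(B_L^\complement)+o_P(1).
\]
By (A2), the same bound holds for the distance between the laws of $\tau-\tilde\tau$ and $\sqrt n\,\theta^\star$. Couple these two variables maximally, given $(U,\tau)$, and set $U^\dagger=\varphi_{\theta^\star}(U)$. The conditional laws of $U^\dagger$ and $\tilde U$ given $(U,\tau)$ are $\nu_Y$ and $P(U\in\cdot\mid\eta)$, so this is a construction allowed in Definition~\ref{def:defect}. With $\xi\sim N(0,2I)$ independent of $\tau$,
\[
 \limsup_nP(\sqrt n\,\theta^\star\ne\tau-\tilde\tau)\le\epsilon_L:=P(|\tau+\xi|>L).
\]
Since $\tau/L$ is uniform on the unit ball, $\epsilon_L\to0$ as $L\to\infty$.

It remains to compare $\tilde U$ and $U^\dagger$ when the coupling succeeds. With $t=\tau/\sqrt n$ and $s=\tilde\tau/\sqrt n$, they equal $\varphi_s^{-1}\varphi_t(U)$ and $\varphi_{t-s}(U)$. For $u\in\calU$, the difference $\varphi_s^{-1}\varphi_t(u)-\varphi_{t-s}(u)$ and its first derivatives in $(s,t)$ vanish at the origin. Condition (A3) bounds the second derivatives of both terms. For a constant $C_L$ we obtain
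\[
 \|\tilde U-U^\dagger\|\le\frac{C_L}{n}\Big(\sum_{i=1}^nm(U_i)^2\Big)^{1/2}=O_P(n^{-1/2}).
\]
This is less than $\delta_n$ with probability tending to one. Thus $\limsup_n\Delta_{\delta_n}(\theta_0)\le\epsilon_L$ for every $L$, and $\Delta_{\delta_n}(\theta_0)\to0$. Theorem~\ref{thm:finite} gives the rest.
\end{proof}

The radius is small on the scale of the problem. A fiducial draw $U^\dagger$ is typically at distance of order one from $U$, and an independent copy $U^\star$ is at distance of order $\sqrt n$. For many rankings the enlargement costs nothing in the limit, and this can be checked from the data.

\begin{corollary}\label{cor:free}
In the setting of Theorem~\ref{thm:regular}, let $T_n$ be Lipschitz with constant $\ell_n$. Suppose that $\omega_n=\sup_r\nu_Y\{|T_n-r|\le\ell_n\delta_n\}\to0$ in probability. Then $\sup_\theta\{\ucc_Y^{\delta_n}(\theta)-\lcc_Y^{\delta_n}(\theta)\}\to0$ in probability, and $\cc'_Y(\theta_0)$ converges in law to $U(0,1)$.
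\end{corollary}

\begin{proof}
The enlarged and shrunken rankings are within $\ell_n\delta_n$ of $T_n$, so the two curves differ by at most $\omega_n$. The curve $\cc'$ lies between them, and Theorem~\ref{thm:regular} applies.
\end{proof}

\section{Curved associations and the optimal radius}\label{s:sharp}

We now identify the feature of the association that makes the enlargement necessary.

\begin{definition}\label{def:curved}
The association is \emph{curved} at $\theta_0$ if some function $\partial_{\theta_l}\chi_j(\theta_0,\cdot)$ lies outside the linear span of $\chi_1(\theta_0,\cdot),\dots,\chi_d(\theta_0,\cdot)$.
\end{definition}

For a test function $\psi$ let $R(\psi)$ be the $d\times d$ matrix with entries $-E[\psi\,\partial_{\theta_l}\chi_j(\theta_0,\cdot)]$ in position $(j,l)$. Consider the linear space
\[
 \mathcal R=\{R(\psi):\ \psi\text{ a test function with }E\psi\chi=0\}.
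\]
A linear functional vanishes on the common kernel of finitely many others exactly when it is a linear combination of them. So the association is curved at $\theta_0$ if and only if $\mathcal R\ne\{0\}$.

Let $w_{jl}=\partial_{\theta_l}v_j(\theta_0,\cdot)$, acting on test functions in the same way as $v_j$. Differentiating $f(x|\theta)=p(h_\theta x)|\det Dh_\theta(x)|$ gives $p\,\chi_j(\theta,\cdot)=\operatorname{div}\{p\,v_j(\theta,\cdot)\}$. Integration by parts then shows that $R(\psi)_{jl}=Ew_{jl}\psi$. Since $\partial_{t_j}\varphi_t(u)=v_j(t,\varphi_tu)$, we also have
\begin{equation}\label{eq:hessian}
 \partial_{t_l}\partial_{t_j}(\psi\circ\varphi_t)\big|_{t=0}=v_l(v_j\psi)+w_{jl}\psi.
\end{equation}

If $\theta\mapsto g_\theta$ is a Lie group action, the fields $v_j(\theta,\cdot)$ span the same space for all $\theta$, so the association is nowhere curved. For real observations there is a converse, in the spirit of \citet{Lindley1958} and \citet{Brillinger1963}. We include it only to explain the definition.

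\begin{proposition}
Let $\calU$ and $\calX$ be intervals. Suppose that at each point of a connected open set $\Theta'\subset\Theta$, {\rm(A1)} holds and the association is not curved. Then the fields $v_j(\theta,\cdot)$ span one and the same $d$-dimensional Lie algebra for all $\theta\in\Theta'$.
\end{proposition}

\begin{proof}
We have $\partial_{\theta_l}\chi(\theta,\cdot)=C_l(\theta)\chi(\theta,\cdot)$. The matrices $C_l$ are smooth because the $\chi_j$ are linearly independent. Solving this linear equation along paths shows that the span of the $\chi_j(\theta,\cdot)$ is constant. We may take $h_\theta$ increasing. Differentiating $P_\theta(Y_1\le x)=P(U_1\le h_\theta x)$ and using (A1) gives $p(u)v_j(\theta,u)=\int_{u'\le u}\chi_j(\theta,u')p(u')\,du'$. So the span of the $v_j(\theta,\cdot)$ is constant and has dimension $d$, and it contains each $w_{jl}$. By the symmetry of \eqref{eq:hessian}, it contains $[v_j,v_l]=w_{jl}-w_{lj}$.
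\end{proof}

The next lemma constructs a statistic whose movement along $\mathcal M_Y$ is governed by $\mathcal R$ alone. For a matrix $R$ and $b,b'\in\R^d$, let
\[
 D_R(b,b')=\tfrac12(b-b')^\top R(b-b')-\tfrac12b'^\top(R-R^\top)b.
\]

\begin{lemma}\label{lem:second}
Assume {\rm(A1)}, with $\theta_0=0$ and $I$ the identity. Let $\psi$ be a test function with $E\psi\chi=0$, let $R=R(\psi)$, and let $K_n$ be as in Lemma~\ref{lem:first}. There are smooth symmetric functions $z_n$ on $\calU^n$ such that, with $b=K_n(U)$,
\begin{equation}\label{eq:increment}
 z_n(\varphi_{t/\sqrt n}U)-z_n(U)=D_R(b,b-t)+o_P(1)
\end{equation}
uniformly over bounded $t$, and for every $c\ge0$,
\begin{equation}\label{eq:oscillation}
 \sup_{\|u-U\|\le c/\sqrt n}|z_n(u)-z_n(U)|\le c\|\nabla\psi\|_\infty+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Define $W_n(u)=\sum_i\psi(u_i)$, the vector $\Gamma_n(u)$ with components $n^{-1/2}\sum_i(v_j\psi)(u_i)$, and the matrix $M$ with entries $M_{jl}=Ev_l(v_j\psi)$. Set
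\[
 z_n=W_n+K_n^\top\Gamma_n+\tfrac12K_n^\top MK_n.
\]
Since $Ev_j\psi=-E\psi\chi_j=0$, the vector $\Gamma=\Gamma_n(U)$ is $O_P(1)$. By \eqref{eq:hessian}, $M+R$ is symmetric. Replace $U$ by $\varphi_{t/\sqrt n}U$ and apply Taylor's theorem and the law of large numbers. Up to $o_P(1)$ terms, uniformly over bounded $t$, the statistic $W_n$ increases by $t^\top\Gamma+\frac12t^\top(M+R)t$, the vector $\Gamma_n$ becomes $\Gamma+Mt$, and $K_n$ becomes $b'=b-t$. The change in $z_n$ is therefore, up to $o_P(1)$,
\begin{multline*}
 \big\{t^\top\Gamma+\tfrac12t^\top(M+R)t\big\}+\big\{-t^\top\Gamma+b'^\top Mt\big\}
 -\tfrac12\big\{b'^\top(M+M^\top)t+t^\top Mt\big\}\\
 =\tfrac12t^\top Rt+\tfrac12b'^\top(M-M^\top)t.
\end{multline*}
As $M-M^\top=-(R-R^\top)$ and $b'^\top(R-R^\top)b'=0$, this equals $D_R(b,b')$.

For \eqref{eq:oscillation}, note that $W_n$ is Lipschitz with constant $\sqrt n\|\nabla\psi\|_\infty$. The statistics $K_n$ and $\Gamma_n$ have bounded Lipschitz constants and are $O_P(1)$ at $U$.
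\end{proof}

\begin{theorem}\label{thm:sharp}
Assume {\rm(A1)} and {\rm(A2)}, let the association be curved at $\theta_0$, and fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] For every $c<\infty$ there are rankings $T_n$ such that, whenever $\delta_n\le c/\sqrt n$,
\[
 \limsup_nP_{\theta_0}\{\lcc_Y^{\delta_n}(\theta_0)\le\alpha\}<\alpha.
\]
\item[(b)] Suppose that $\mathcal R$ contains a nonzero symmetric semidefinite matrix, as it always does when $d=1$. Then there are smooth rankings $T_n$, free of $\alpha$, and a constant $c_\alpha>0$ such that, whenever $\delta_n\le c_\alpha/\sqrt n$,
\[
 P_{\theta_0}\{\lcc_Y^{\delta_n}(\theta_0)\le\alpha\}\to0.
\]
In particular, for these rankings $\cc'_Y(\theta_0)\to1$ in probability.
\end{itemize}
If {\rm(A3)} also holds, then
\begin{equation}\label{eq:iff}
 \liminf_{n\to\infty}\ \inf_T\ P_{\theta_0}\{\lcc_Y^{\delta_n}(\theta_0)<\alpha\}\ge\alpha
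 \quad\text{if and only if}\quad\sqrt n\,\delta_n\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
Write $t^\star=\sqrt n\,\theta^\star$. By (A2) it is tight, so the expansions of Lemmas~\ref{lem:first}(b) and~\ref{lem:second} hold at $t=t^\star$, that is, for $U^\dagger=\varphi_{t^\star/\sqrt n}(U)$. We use repeatedly that an event of vanishing probability has conditional probability $o_P(1)$ given $Y$.

(a) Choose $\psi$ with $E\psi\chi=0$ and $R=R(\psi)\ne0$. We first find distinct points $b_1,\dots,b_J$, indexed cyclically, with $D_R(b_i,b_{i+1})<0$ for all $i$. If $R+R^\top\ne0$, then after changing the sign of $\psi$ if necessary there is $b_1$ with $b_1^\top Rb_1<0$. The points $b_1,-b_1$ work, because $D_R(\pm b_1,\mp b_1)=2b_1^\top Rb_1$. If $R$ is antisymmetric, then $D_R(b,b')=-b'^\top Rb$. Choose $b_1,b_2$ with $b_2^\top Rb_1>0$, and take the points $b_1,b_2,-b_1,-b_2$.

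Let $c'=c\|\nabla\psi\|_\infty$. The function $D_R$ is a homogeneous quadratic. After rescaling the points we can surround them by disjoint open balls $E_1,\dots,E_J$ such that
\begin{equation}\label{eq:cycle}
 D_R(b,b')<-c'-1\qquad\text{for } b\in E_i,\ b'\in E_{i+1}.
\end{equation}
Let $G$ be the standard normal law on $\R^d$. Shrink the balls until their union $E_0$ has $G(E_0)<\min(\alpha,1-\alpha)$, and put $\beta=\min_{1\le i\le J}G(E_i)>0$. Let $E_-$ be a half-space with $E_0$ removed, positioned so that $G(E_-)=\alpha-\beta/2$. Let $E_+$ be the rest of $\R^d$. The cells $E_-,E_1,\dots,E_J,E_+$ have Lebesgue-null boundaries and do not depend on $\kappa$.

Take $\kappa$ as in Lemma~\ref{lem:first}(b), with $\varepsilon$ to be chosen, and define
\[
 T_n(u)=\begin{cases}-2,&K_n(u)\in E_-,\\ \arctan z_n(u),&K_n(u)\in E_0,\\ 2,&K_n(u)\in E_+.\end{cases}
\]
Set $b=K_n(U)$ and $b'=b-t^\star$. By (A2), the law of $b'$ given $Y$ is within $|b-Z_n(U)|+o_P(1)$ of $G$ in total variation. Each of $b$ and $b'$ has a nondegenerate normal limit. Hence the following statements hold with probability tending to one.
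\begin{itemize}
\item For all $u\in N_{\delta_n}(U)$, the point $K_n(u)$ lies in the same cell as $b$.
\item The point $K_n(U^\dagger)$ lies in the same cell as $b'$.
\item If $b\in E_i$ and $b'\in E_{i+1}$, then $z_n(U^\dagger)<\inf_{N_{\delta_n}(U)}z_n$.
\end{itemize}
The first two use Lemma~\ref{lem:first}(b), and the third uses \eqref{eq:increment}--\eqref{eq:cycle}.

When these statements hold, $T_n(U^\dagger)<\inf_{N_{\delta_n}(U)}T_n$ in each of two situations: $b\in E_i$ and $b'\in E_-\cup E_{i+1}$, or $b\in E_+$ and $b'\in E_-\cup E_0$. In either one, the permitted set of values of $b'$ has $G$-measure at least $\alpha+\beta/2$. So on the event $\{b\notin E_-\}$,
\[
 \lcc^{\delta_n}_Y(\theta_0)\ge\alpha+\beta/2-|b-Z_n(U)|-o_P(1).
\]
Since $E|b-Z_n(U)|^2\le\varepsilon^2$, Markov's inequality gives
\[
 \limsup_nP_{\theta_0}\{\lcc^{\delta_n}_Y(\theta_0)\le\alpha\}\le N(0,E\kappa\kappa^\top)(E_-)+16\varepsilon^2/\beta^2.
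\]
As $\varepsilon\to0$ the right side tends to $\alpha-\beta/2$. A small enough $\varepsilon$ proves (a).

(b) Choose $\psi$ so that $R$ is symmetric, negative semidefinite and nonzero, and take $T_n=z_n$ for any fixed $\kappa$. Let $-\lambda<0$ be an eigenvalue of $R$ with unit eigenvector $\zeta$. By \eqref{eq:increment},
\[
 T_n(U^\dagger)-T_n(U)\le-\tfrac\lambda2(\zeta^\top t^\star)^2+o_P(1).
\]
If $X$ is normal with variance one and any mean, then $P(\lambda X^2/2\le x)\le2\sqrt{x/(\pi\lambda)}$. For $\delta_n\le c/\sqrt n$ with $c>0$, apply this with $x=2c\|\nabla\psi\|_\infty$. Together with (A2) and \eqref{eq:oscillation} it yields
\[
 \lcc^{\delta_n}_Y(\theta_0)\ge1-2\sqrt{2c\|\nabla\psi\|_\infty/(\pi\lambda)}-o_P(1).
\]
The constant on the right exceeds $\alpha$ when $c$ is small. The statement about $\cc'$ follows because $\cc'\ge\lcc^0$ and $\alpha$ is arbitrary.

Finally, sufficiency in \eqref{eq:iff} is Theorem~\ref{thm:regular}. If $\sqrt n\,\delta_n$ does not tend to infinity, it is bounded along a subsequence, and (a) applies along that subsequence.
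\end{proof}

The failure is not an effect of ties, since $\lcc^\delta$ resolves every tie in favor of coverage. Nor does it need complicated rankings: those in the proof are functions of finitely many sample means. Part (b) applies in any dimension when the functions $\chi_j$ and $\partial_{\theta_l}\chi_j$ are linearly independent, for then $\mathcal R$ contains all matrices.

\begin{example}
We return to Example~\ref{ex:normal}. Here $\chi(\theta,u)=u/\sqrt\theta+(u^2-1)/(2\theta)$. The ratio of the two coefficients varies with $\theta$ at a nonzero rate, so the association is curved everywhere. Condition (A1) holds because the model is a regular exponential family. Condition (A3) holds with $m(u)=C(1+|u|)$ because all the maps are affine in $u$.

With the $\ell_2$ norm, the fiducial density is proportional to the likelihood times $\{n^{-1}\sum_i(Y_i+\theta)^2\}^{1/2}/\theta$ \citep[Theorem~1]{Hannig2016}. This factor converges, uniformly near $\theta_0$, to a positive continuous function, and it is $O_P(1)(1+1/\theta)$ on the whole parameter space. So (A2) follows from the Bernstein--von Mises theorem for the prior density $1+1/\theta$.

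Thus an enlargement by $\delta_n=n^{-1/2}\log n$ asymptotically repairs the ranking of Example~\ref{ex:normal}, and every other ranking at the same time. No constant multiple of $n^{-1/2}$ repairs all rankings.
\end{example}

\section{Discussion}\label{s:discussion}

Cui and Hannig's description of an IM as a fiducial confidence curve survives non-ancillary conditioning in regular models, but only at a finite resolution. The proof of Theorem~\ref{thm:regular} shows why. A fiducial draw of the auxiliary variable can be placed within distance of order $n^{-1/2}$ of a draw from an exact conditional distribution. A random set that cannot distinguish points so close together is calibrated as if the conditioning were ancillary. Theorem~\ref{thm:sharp} shows that in curved associations some random sets do distinguish them, and that the Bernstein--von Mises property gives no protection against such sets.

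The failure concerns only the labeling of principle assertions by fiducial probability. The labeling by the unconditional probabilities $P(U^\star\in S_r)$ is always valid, but it ignores what the data reveal about $U$.

Our results have limits. Theorem~\ref{thm:regular} concerns continuous data, is pointwise in $\theta_0$, and gives no rate for $e_n$. The radius is necessary for the class of all rankings; a particular ranking may need less, and one that is nearly constant on $\mathcal M_y$ can become very conservative after enlargement. We have not determined the optimal radius at points where a non-group association fails to be curved. Nor have we determined the exact worst coverage when $\mathcal R$ contains no nonzero symmetric semidefinite matrix.

\end{document}
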